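# Exact Period-2 Orbits of Deep Linear Networks at the Edge of Stability for Arbitrary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we study the 2-period oscillations of gradient descent on deep linear networks trained on arbitrary regression data. For matrix factorization, which is the case of whitened inputs, these oscillations reduce to scalar dynamics along fixed singular vectors. A general input covariance destroys this reduction. We show that the orbits can still be found in closed form, at every depth and without assuming alignment or balancedness. Sign-preserving orbits confined to one output direction exist if and only if the learning rate exceeds $2/S_\star$, where $S_\star$ is the least sharpness of a global minimum, and we classify all of them. For almost every covariance and learning rates slightly above this threshold, they attract almost every initialization near a regular flattest minimum. For one output and any fixed data, their range of stability tends to a universal interval as the depth grows. At fixed depth, however, ill-conditioned data can make every 2-period orbit unstable arbitrarily close to the threshold.

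## 1 Introduction

Neural networks are often trained with learning rates that classical optimization theory considers too large. Under gradient descent (GD) with learning rate $\eta$, the sharpness tends to climb to about $2/\eta$, after which the loss oscillates without diverging. This regime is called the edge of stability [2].

Deep linear networks (DLNs) allow these oscillations to be studied exactly. The work [1] attributes them to a few singular values moving inside a fixed subspace. Its main result (Theorem 2) gives a 2-period orbit near the minimum of deep matrix factorization. That theorem assumes a symmetric target, aligned singular vectors and an unproved balancing conjecture. Its proof covers small amplitudes, and it does not show that the orbit attracts.

Later papers sharpened this picture for matrix factorization [4, 5, 6]. They use the fact that GD preserves the line through a flattest minimum in the direction of highest curvature. When the inputs are not whitened, this line is typically not invariant, and it is no longer clear that an exactly periodic orbit exists. In this work, we show that it does, and we compute it.

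**Our Contributions.**

- **Invariant Subspaces from Periodicity.** The steps of every 2-period orbit are exactly balanced across layers. For orbits confined to one output direction, this replaces the alignment and balancing hypotheses of [1] (Theorem 1).
- **Closed-Form Orbits for Arbitrary Data.** We classify the sign-preserving orbits of this kind for every target, covariance and depth, and find the exact set of learning rates at which they exist (Theorem 2).
- **Stability and Its Limits.** We prove local convergence in the full parameter space without an invariant line (Theorem 3). For one output, we find the sharp stability range at large depth and show that no data-independent range exists at fixed depth (Theorem 4).

**Related Works.** We mention the closest results here and give further credit in Appendix A. Ghosh et al. [4] describe aligned orbits of deep matrix factorization through the roots of a polynomial. Hofmann [5] studies a hierarchy of solvable models and obtains the large-depth stability range of the scalar chain. MacDonald and Vidal [6] prove local convergence to a 2-period orbit near a manifold of flat minima. They assume the invariant line (their Assumption 3.4) and verify it for matrix factorization. The least sharpness for a general covariance is determined in [8]. Our subject is the dynamics above the threshold that it sets.

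**Notation and Organization.** We write $W_{j:i}=W_j\cdots W_i$, which is the identity when $j<i$. The depth is $L\ge2$, and $k=L-1$. Section 2 sets up the problem, Section 3 states the results, and Section 4 gives examples. All proofs are in Appendix B.

## 2 Background

### 2.1 Deep Linear Regression

Let $\Theta=(W_1,\dots,W_L)$ with $W_\ell\in\mathbb R^{d_\ell\times d_{\ell-1}}$. Up to an additive constant, the squared loss on a dataset is

$$f(\Theta)=\tfrac12\|(W_{L:1}-M)\Sigma^{1/2}\|_F^2,\tag{1}$$

where $\Sigma$ is the uncentered input covariance and $M$ is the least-squares solution. We assume that $M\neq0$ and that each hidden width is at least $\operatorname{rank}M$. We may take $\Sigma\succ0$, since the action of $W_1$ on $\ker\Sigma$ never changes and does not affect the loss. Deep matrix factorization is the case $\Sigma=I$.

One step of GD is $\mathrm{GD}_\eta(\Theta)=\Theta-\eta\nabla f(\Theta)$, where

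$$\nabla_\ell f=W_{L:\ell+1}^\top(W_{L:1}-M)\,\Sigma\, W_{\ell-1:1}^\top.\tag{2}$$

### 2.2 Edge of Stability and Periodic Orbits

**Definition 1 (Sharpness).** The sharpness $\lambda(\Theta)$ is the largest eigenvalue of $\nabla^2f(\Theta)$. A global minimum of least sharpness is *flattest*. It is *regular* if this eigenvalue is simple and the differential of $\Theta\mapsto W_{L:1}$ is onto.

**Definition 2 (Minimal Orbit).** A 2-period orbit is a pair $\Theta^+\ne\Theta^-$ exchanged by $\mathrm{GD}_\eta$. Its steps are $D_\ell=W_\ell^+-W_\ell^-$. It is *minimal* if

1. the columns of both residuals $W^\pm_{L:1}-M$ lie on a single line $\mathbb Ru$, and
2. $\langle W_L^+,D_L\rangle\langle W_L^-,D_L\rangle>0$.

The first condition says that one output direction oscillates while the others are fitted. It is automatic when $d_L=1$. The second says that the oscillating weight keeps its sign, which excludes orbits such as $w\mapsto-w$.

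An orbit is *linearly unstable* if the Jacobian of $\mathrm{GD}_\eta^2$ at it has an eigenvalue (a *multiplier*) of modulus greater than one.

## 3 Theoretical Results

We first derive the shape of an orbit, then solve for it, and finally study its stability.

### 3.1 Invariant Subspaces of Periodic Orbits

**Theorem 1 (Periodicity Forces Invariance).** *Every 2-period orbit satisfies $D_{\ell+1}^\top D_{\ell+1}=D_\ell D_\ell^\top$ for $1\le\ell\le k$. If the orbit is minimal, then, up to exchanging its two points,*

$$W_1^\pm=q_1(a_\pm v+b)^\top+C_1,\qquad W_\ell^\pm=a_\pm q_\ell q_{\ell-1}^\top+C_\ell\quad(\ell\ge2).\tag{3}$$

*Here $a_+>a_->0$, the vectors $q_0=v,q_1,\dots,q_L=u$ have unit norm, $b\perp v$, and*

$$C_\ell q_{\ell-1}=0,\qquad C_\ell^\top q_\ell=0,\qquad C_{L:1}=(I-uu^\top)M.\tag{4}$$

**Remarks.** No initialization is assumed. Each layer moves in one fixed rank-one direction, and layers $2,\dots,L$ share the oscillating singular value $a_\pm$. Thus the balance needed on the orbit follows from periodicity itself. The first layer also carries a constant offset $b$, which we compute next.

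### 3.2 Edge of Stability for Arbitrary Data

For a unit vector $v$ and $0<\gamma\le1$, define

$$\sigma(v)=\|Mv\|,\quad \kappa(v)=v^\top\Sigma^{-1}v,\quad s_\gamma(v)=\frac{\sigma(v)^{2\gamma}}{\kappa(v)},\quad S(v)=L\,s_{k/L}(v).\tag{5}$$

Let $S_\star=\max_vS(v)$ and $\eta_\star=2/S_\star$. By Lagrange multipliers, a unit vector with $Mv\ne0$ is a critical point of $s_\gamma$ on the sphere exactly when

$$\frac{\Sigma^{-1}v}{\kappa}=(1-\gamma)v+\gamma\,\frac{M^\top Mv}{\sigma^2}.\tag{6}$$

Lemma 2 in the appendix shows that all maximizers of $S$ share the same $\sigma$ and $\kappa$, and that they lie in the kernel of

$$N=\frac{\Sigma^{-1}}{\kappa}-\frac1LI-\frac kL\,\frac{M^\top M}{\sigma^2}\succeq0.\tag{7}$$

We call the data *nondegenerate* if $\dim\ker N=1$. For $\Sigma=I$, this means that the top singular value of $M$ is simple.

**Lemma 1 (Flattest Minima).** *(i) The least sharpness of a global minimum is $S_\star$. (ii) For each $M\neq0$, the data are nondegenerate for almost every $\Sigma$. If the data are nondegenerate and all hidden widths are at least $d_L$, a regular flattest minimum exists.*

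We claim no novelty for part (i), in view of [8]. We include a proof because we need its equality case.

The orbits are described by two even analytic functions that depend only on the depth:

$$\gamma(\theta)=1-\frac{\sinh\theta\,\cosh k\theta}{\sinh L\theta\,\cosh2k\theta},\qquad E(\theta)=\frac{L\sinh\theta\,\cosh k\theta}{\sinh L\theta}\left(\frac{\cosh(2k+1)\theta}{\cosh k\theta}\right)^{2k/L}.\tag{8}$$

**Theorem 2 (Periodic Orbits for Arbitrary Data).** *Let $L\geq2$, $M\ne0$ and $\Sigma\succ0$.*

*(i) The minimal orbits are exactly the pairs (3)–(4) obtained as follows. Choose $\theta>0$ and a critical point $v$ of $s_{\gamma(\theta)}$ with $Mv\neq0$. Put*

$$u=\frac{Mv}{\sigma},\qquad m=\left(\frac{\sigma\cosh k\theta}{\cosh(2k+1)\theta}\right)^{1/L},\qquad\omega=m\,\frac{\sinh L\theta}{\sinh k\theta},$$

$$a_\pm=me^{\pm\theta},\qquad b=\omega\left(\frac{\Sigma^{-1}v}{\kappa}-v\right),\qquad \eta=\frac{2E(\theta)}{S(v)}.\tag{9}$$

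*The vectors $q_1,\dots,q_k$ are arbitrary, and matrices satisfying (4) always exist.*

*(ii) A minimal orbit exists if and only if $\eta>\eta_\star$. Call an orbit* principal *if $v$ maximizes $s_{\gamma(\theta)}$. For every $\eta>\eta_\star$, principal orbits exist and share the same $\theta$ and $a_\pm$. This $\theta$ increases continuously from $0$ to $\infty$ with $\eta$.*

**Sketch of the Proof.** Theorem 1 reduces periodicity to two vector equations for the first layer. Their components along $v$ describe a scalar network with target $\sigma$ and learning rate $\eta/\kappa$. Their components orthogonal to $v$ are solvable exactly when (6) holds with $\gamma=\gamma(\theta)$. A minimax argument then shows that $\eta$ is continuous and increasing along the principal orbits.

**Remarks.** Take $\Sigma=I$. Then (6) says that $v$ is a right singular vector of $M$, and $b=0$. As $\theta$ grows, $a_-$ decreases from $\sigma^{1/L}$ to $0$. So for each such $v$, *every* point of $(0,\sigma^{1/L})$ is the lower point of a minimal orbit for exactly one learning rate. This recovers Theorem 2 of [1] without its conjecture, its symmetry assumption or a restriction on the amplitude. The relevant sharpness is $L\sigma^{2-2/L}$, as in [4], rather than the value $2\sigma^{2-2/L}$ stated in [1].

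For general data, $b=0$ only when $v$ is a common eigenvector of $\Sigma$ and $M^\top M$. Otherwise the first layer stays unbalanced, since $\|W_1^\top q_1\|^2-\|W_2q_1\|^2=\|b\|^2$. The oscillation is nevertheless benign, in that a weighted average of the two predictors is exactly optimal:

$$\frac{a_+^kW_{L:1}^++a_-^kW_{L:1}^-}{a_+^k+a_-^k}=M.$$

This follows by adding the two equations (13) below.

### 3.3 Stability of the Oscillation

**Theorem 3 (Convergence to the Orbit).** *Let the data be nondegenerate and let $\Theta_\star$ be a regular flattest minimum. There exist a neighborhood $U$ of $\Theta_\star$ and constants $\eta_1>\eta_\star$ and $c>0$ with the following property. For each $\eta\in(\eta_\star,\eta_1)$ and almost every initialization in $U$, GD converges to a principal orbit, with error $O\big((1-c(\eta-\eta_\star))^t\big)$ after $t$ steps.*

**Remarks.** The neighborhood is open in the full parameter space and does not shrink as $\eta\downarrow\eta_\star$. For $\Sigma=I$, convergence of this kind is due to [6]. Their hypothesis fails whenever $b\ne0$. Indeed, $\Theta_\star$ has the form (3) with $\theta=0$, and only $a$ varies along its top Hessian eigenvector. Invariance of this line would require $(a^L-m^L)v+(a^k-m^k)b$ to be parallel to $\Sigma^{-1}v$ for all $a$ near $m$, which forces $b=0$.

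We next ask how far stability extends. Define

$$E_\infty(\vartheta)=\frac{2\vartheta\cosh^22\vartheta}{\sinh2\vartheta},\qquad \Lambda(\vartheta)=1-4\vartheta\coth\vartheta\cosh2\vartheta+\frac{4\vartheta^2}{\sinh^2\vartheta}-16\vartheta^2\cosh^2\vartheta.\tag{10}$$

Every nonconstant term of $\Lambda$ is decreasing, and $\Lambda$ falls from $1$ to $-\infty$ on $(0,\infty)$. Let $\tau_\infty=E_\infty(\Lambda^{-1}(-1))\approx1.2516$.

**Theorem 4 (Range of Stability).** *Let $d_L=1$, fix $\tau>1$, and take $\eta=\tau\eta_\star$.*

*(i) Fix any data. For all sufficiently large $L$ and any hidden widths, consider a principal orbit with all $C_\ell=0$. If $\tau<\tau_\infty$, every trajectory that starts close enough to it converges geometrically to a principal orbit. If $\tau>\tau_\infty$, it is linearly unstable.*

*(ii) Fix any $L\ge2$ and let the hidden widths be one. There is a nonempty open set of data with $d_0=2$ on which every 2-period orbit, minimal or not, is linearly unstable.*

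**Remarks.** The constant $\tau_\infty$ was found for the scalar chain in [5]. Part (i) shows that it governs every single-output regression problem at large depth. In part (ii), $\tau$ may be arbitrarily close to $1$, so the ratio $\eta_1/\eta_\star$ in Theorem 3 must depend on the data.

## 4 Worked Examples

We illustrate the theory with two exact computations.

**An unbalanced orbit.** Take $L=2$, hidden width one, $\eta=1$, and

$$\Sigma=\begin{pmatrix}2&-1\\-1&1\end{pmatrix},\qquad M=\left(\tfrac{13}4,\ \tfrac{17}4\right).$$

For $e^\theta=2$ we have $\gamma=13/17$, and $v=e_1$ solves (6). Theorem 2 gives

$$W_2^+=2,\quad W_1^+=\left(2,\tfrac52\right),\qquad W_2^-=\tfrac12,\quad W_1^-=\left(\tfrac12,\tfrac52\right).$$

The vectors $(W_2^\pm W_1^\pm-M)\Sigma$ are $(\frac34,0)$ and $(-3,0)$, so (2) confirms that GD exchanges the two points. The layers have different norms, and the right singular vector of $W_1$ changes at every step.

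**An ill-conditioned problem.** Take $\Sigma=\operatorname{diag}(1,\varepsilon)$ and $M=(0,1)$. Then $s_\gamma=(v_2^2)^\gamma/\big(1+(\varepsilon^{-1}-1)v_2^2\big)$. For $\varepsilon<1-\gamma$, its critical points with $Mv\neq0$ are $\pm e_2$ and its maximizers, which satisfy

$$v_2^2=\frac{\gamma\varepsilon}{(1-\gamma)(1-\varepsilon)},\qquad\kappa=\frac1{1-\gamma}.\tag{11}$$

The aligned orbit $v=e_2$ needs $\eta>2/(L\varepsilon)$, whereas $\eta_\star$ has order $\varepsilon^{-k/L}$. For small $\varepsilon$, oscillation therefore begins much earlier than an aligned analysis predicts, in a direction almost orthogonal to the singular vector of the target.

## 5 Conclusion

We extended the periodic-orbit theorem of [1] to arbitrary regression data and to all learning rates above the edge, and we proved both convergence and instability results for the orbits. Our convergence results are local. We do not prove convergence from the particular initialization of [1], and we bypass its balancing conjecture without proving it. Orbits with residuals of higher rank, and the sharp stability range for several outputs, are left for future work.

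# Appendix

## A Related Work

**Periodic Orbits of GD.** The local argument in [1] adapts that of Chen and Bruna [3]. Litman [7] and Gan [15] develop general bifurcation frameworks at the edge, and Moon [16] analyzes rank-one factorization. Theorem 2 differs in giving the whole branch explicitly, at any depth and for any covariance.

**Flat Minima.** Mulayoff and Michaeli [9] find the least sharpness for whitened inputs, and our lower bound in Appendix B.3 follows their method. Marion and Chizat [10] estimate it for one output and general covariance. The general problem is treated in [8].

**Borrowed Tools.** The gradient identity in Appendix B.1 underlies the conservation law of [11]. That oscillation pushes GD down the gradient of the sharpness is the self-stabilization mechanism of [12]. Its treatment on a center manifold follows [6], with our exact orbits taking the place of their invariant line. The null-set argument follows [13].

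## B Deferred Proofs

Throughout, $\delta=a_+-a_-$, $w_\pm=a_\pm v+b$, $\beta=M^\top u$ and $\Pi_\ell=I-q_\ell q_\ell^\top$.

### B.1 Invariant Subspaces of Periodic Orbits

*Proof of Theorem 1.* By (2), $W_{\ell+1}^\top\nabla_{\ell+1}f=(\nabla_\ell f)W_\ell^\top$ at every point. On an orbit, $D_\ell=\pm\eta\nabla_\ell f(\Theta^\pm)$, so

$$(W_{\ell+1}^\pm)^\top D_{\ell+1}=D_\ell(W_\ell^\pm)^\top.\tag{12}$$

Subtracting the two equations proves the first claim. In particular, all steps have the same nonzero singular values.

Under condition 1 of Definition 2, the columns of $D_L$ lie in $\mathbb Ru$. Downward induction gives $D_\ell=\delta q_\ell q_{\ell-1}^\top$ for some $\delta>0$ and unit vectors $q_\ell$ with $q_L=u$. At either point of the orbit, (12) becomes

$$(W_{\ell+1}^\top q_{\ell+1})\,q_\ell^\top=q_\ell\,(W_\ell q_{\ell-1})^\top .$$

Hence $W_{\ell+1}^\top q_{\ell+1}$ and $W_\ell q_{\ell-1}$ are the same multiple of $q_\ell$, for $1\le\ell\le k$. It follows that $a_\pm=q_\ell^\top W_\ell^\pm q_{\ell-1}$ does not depend on $\ell$, and that $a_+-a_-=\delta$. This gives (3) and the first two conditions in (4), except that $W_L^\pm$ may contain an extra term $cq_k^\top$ with $c\perp u$. The form of the steps shows that $b$, $c$ and $C_\ell$ are the same at both points.

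Condition 2 says that $a_+a_->0$. If both numbers are negative, exchange the two points and replace $q_\ell$ by $(-1)^{L-\ell}q_\ell$. So we may assume $a_+>a_->0$.

Applying $(I-uu^\top)(W^\pm_{L:1}-M)=0$ to $v$ gives $a_\pm^kc=(I-uu^\top)Mv$. Since $a_+^k\ne a_-^k$, we get $c=0$. The same matrix identity now gives $C_{L:1}=(I-uu^\top)M$. ∎

When $d_L=1$, we have $c=0$ automatically. Every 2-period orbit then has the form (3)–(4), with real numbers $a_+>a_-$ of unrestricted sign.

### B.2 Periodic Orbits for Arbitrary Data

**Lemma 2.** *For $0<\gamma<1$, all maximizers of $s_\gamma$ share the same $(\sigma,\kappa)$, which is continuous in $\gamma$. They lie in the kernel of the positive semidefinite matrix $\Sigma^{-1}/\kappa-(1-\gamma)I-\gamma M^\top M/\sigma^2$. Their common value of $S$ is nonincreasing for $\gamma\ge k/L$.*

*Proof.* By the weighted AM–GM inequality,

$$\Phi(t,v):=\frac{(1-\gamma)e^{\gamma t}+\gamma e^{-(1-\gamma)t}\sigma(v)^2}{\kappa(v)}\ge s_\gamma(v),$$

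with equality exactly when $e^t=\sigma(v)^2$. Moreover, $\partial_t\Phi$ has the sign of $e^t-\sigma(v)^2$.

The function $t\mapsto\max_v\Phi(t,v)$ is strictly convex and tends to infinity at both ends. Let $t_\gamma$ be its minimizer. The maximizers of $\Phi(t_\gamma,\cdot)$ form the unit sphere of a generalized eigenspace, so the values of $\sigma^2$ on them form an interval. This interval contains $e^{t_\gamma}$. Otherwise $\partial_t\Phi$ would have one strict sign at all maximizers, and a small change of $t$ would lower the maximum.

Thus $\max s_\gamma=\max\Phi(t_\gamma,\cdot)$. Every maximizer of $s_\gamma$ must therefore have $\sigma^2=e^{t_\gamma}$, and this also determines $\kappa$. Continuity follows from uniqueness and compactness of the sphere. The inequality $\Phi(t_\gamma,\cdot)\le\sigma^{2\gamma}/\kappa$ is the claimed semidefiniteness, and (6) is the kernel statement.

Finally, let $k/L\le\gamma<\gamma'$. Let $A$ and $B$ be the changes in $\log\sigma^2$ and $\log\kappa$ from $\gamma$ to $\gamma'$. Optimality at both exponents gives $\gamma A\le B\le\gamma'A$. Hence $A\ge0$, and $\log S$ changes by $\frac kLA-B\le0$. ∎

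*Proof of Theorem 2.* (i) Consider any pair of the form (3)–(4). By (4), $Mv=\sigma u$ for some real $\sigma$. The residuals are $u(a_\pm^kw_\pm-\beta)^\top$. Also $W_{L:\ell+1}^\top u=a^{L-\ell}q_\ell$ and $W_{\ell-1:1}v=a^{\ell-1}q_{\ell-1}$.

The orbit equations for the first layer are therefore

$$\eta\,a_\pm^k\,\Sigma(a_\pm^kw_\pm-\beta)=\pm\delta v.\tag{13}$$

Conversely, (13) and (2) give $\eta\nabla_\ell f(\Theta^\pm)=\pm\delta q_\ell q_{\ell-1}^\top$ for all $\ell$. So the pair is an orbit if and only if (13) holds, and it is then minimal.

Write $\Sigma^{-1}v=\kappa(v+p)$ and $\beta=\sigma v+\beta_\perp$, with $p,\beta_\perp\perp v$. Put $h=\kappa\delta/\eta$. Then (13) splits into

$$a_\pm^L-\sigma=\pm ha_\pm^{-k},\qquad a_\pm^kb-\beta_\perp=\pm ha_\pm^{-k}p.\tag{14}$$

Write $a_\pm=me^{\pm\theta}$. Each pair of equations is equivalent to its difference together with its sum weighted by $a_\pm^k$. The first pair gives

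$$h=m^{2k+1}\frac{\sinh L\theta}{\cosh k\theta},\qquad\sigma=m^L\frac{\cosh(2k+1)\theta}{\cosh k\theta}>0.$$

Since $\delta=2m\sinh\theta$, these are the stated formulas for $m$ and $\eta$. The second pair gives

$$b=\omega p,\qquad p=\frac{\sinh k\theta\,\cosh(2k+1)\theta}{\sinh L\theta\,\cosh2k\theta}\cdot\frac{\beta_\perp}{\sigma}.$$

The hyperbolic ratio here equals $\gamma(\theta)$, because

$$\sinh L\theta\cosh2k\theta-\sinh k\theta\cosh(2k+1)\theta=\sinh\theta\cosh k\theta.$$

As $\beta=M^\top Mv/\sigma$, the equation $p=\gamma\beta_\perp/\sigma$ is exactly (6).

The matrix $(I-uu^\top)M$ has rank $\operatorname{rank}M-1$, annihilates $v$, and has range in $u^\perp$. It therefore factors through the spaces $q_\ell^\perp$, so (4) is solvable.

(ii) We use $\sinh L\theta/\sinh\theta=\sum_{j=0}^k\cosh(k-2j)\theta$, and the fact that $\cosh i\theta/\cosh j\theta$ decreases on $(0,\infty)$ when $|i|<j$. These show that $\gamma(\theta)$ increases from $k/L$ to $1$. They also show that the first factor of $E$ is nondecreasing from $1$, and that the second increases strictly from $1$ to $\infty$.

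Every minimal orbit thus has $\eta=2E(\theta)/S(v)>2/S_\star$. Along principal orbits, Lemma 2 shows that $S(v)$ is a continuous nonincreasing function of $\theta$ that starts at $S_\star$. So $\theta\mapsto\eta$ is a continuous increasing bijection from $(0,\infty)$ to $(\eta_\star,\infty)$. Since $\theta$ determines $\sigma$, it determines $a_\pm$. ∎

### B.3 Flattest Minima

*Proof of Lemma 1.* At a global minimum the Hessian is $J^*J$, where $J$ is the differential of $\Theta\mapsto W_{L:1}\Sigma^{1/2}$. Its nonzero eigenvalues are those of $JJ^*$. They are therefore the nonzero generalized eigenvalues of the Rayleigh quotient

$$R(G)=\frac{\sum_{\ell=1}^L\|W_{L:\ell+1}^\top GW_{\ell-1:1}^\top\|_F^2}{\operatorname{tr}(G\Sigma^{-1}G^\top)}.$$

**Lower bound.** Let $v$ maximize $S$, and put $u=Mv/\sigma$ and $m=\sigma^{1/L}$. Define

$$x_\ell=m^{-\ell}W_{\ell:1}v,\qquad\tilde x_\ell=m^{\ell-L}W_{L:\ell+1}^\top u,\qquad\zeta=(x_\ell-\tilde x_\ell)_{\ell=1}^k.$$

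Since $\langle x_\ell,\tilde x_\ell\rangle=1$, the numbers $U_\ell=\log(\|x_\ell\|^2\|\tilde x_\ell\|^2)$, $1\le\ell\le k$, are nonnegative. The numbers $T_\ell=\log(\|\tilde x_\ell\|^2\|x_{\ell-1}\|^2)$, $1\le\ell\le L$, have the same sum. Hence

$$\lambda\ge R(uv^\top)=\frac{S_\star}L\sum_{\ell=1}^Le^{T_\ell}\ge S_\star.$$

The log-norms of $x_\ell$ and $\tilde x_\ell$, for $1\le\ell\le k$, are recursively linear functions of $(T,U)$. So the last inequality is an equality exactly when $T=0$ and $U=0$, that is, when $\zeta=0$. Let $F$ be the set of global minima with $\zeta=0$.

Near $F$, we have $\sum e^{T_\ell}-L\ge\sum U_\ell+\frac13\|T\|^2$. Also

$$\|x_\ell-\tilde x_\ell\|^2=\|x_\ell\|^2+\|\tilde x_\ell\|^2-2\le U_\ell+O(\|T\|^2+\|U\|^2).$$

Thus, on the global minima near $F$ and for some $c>0$,

$$\lambda\ge S_\star+c\|\zeta\|^2.\tag{15}$$

**Structure of $F$.** On $F$, put $q_\ell=x_\ell$. Then $W_\ell q_{\ell-1}=mq_\ell$ for all $\ell$, $W_\ell^\top q_\ell=mq_{\ell-1}$ for $\ell\ge2$, and $W_1^\top q_1=m^{-k}\beta$. By (6), this is the form (3)–(4) with the parameters (9) at $\theta=0$. Again by (6),

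$$\sum_\ell W_{L:\ell+1}W_{L:\ell+1}^\top uv^\top W_{\ell-1:1}^\top W_{\ell-1:1}=m^{2k}u\left(v+\frac{k\beta}\sigma\right)^\top=S_\star uv^\top\Sigma^{-1}.$$

So $S_\star$ is a Hessian eigenvalue at every point of $F$, with eigenvector $(q_\ell q_{\ell-1}^\top)_\ell$.

**Attainment.** Suppose first that the hidden widths are at least $d_L$. Choose isometries $O_\ell:\mathbb R^{d_L}\to\mathbb R^{d_\ell}$ with $O_L=I$. For $\rho>0$, let $K=uu^\top+\rho(I-uu^\top)$ and

$$W_1=m^{-k}O_1K^{-k}M,\qquad W_\ell=mO_\ell KO_{\ell-1}^\top\quad(\ell\ge2).$$

This point lies in $F$. At $\rho=1$, the numerator of $R$ equals

$$m^{2k}\|G\|_F^2+km^{-2}\|GM^\top\|_F^2=S_\star\operatorname{tr}(G\Sigma^{-1}G^\top)-Lm^{2k}\operatorname{tr}(GNG^\top).$$

Since $N\succeq0$, the sharpness is $S_\star$. For narrower networks, take the hidden $O_\ell$ isometric on the range of $M$ and zero on its orthogonal complement. This can only lower the numerator, which proves (i).

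**Regularity.** Assume nondegenerate data and hidden widths at least $d_L$. Express the rows of $G$ in an orthonormal basis containing $u$. For every $\rho$, both quadratic forms in $R$ split over these rows. At $\rho=1$, each row block has the simple top eigenvalue $S_\star$, with eigenvector $v$.

In the block of $u$, this eigenvalue stays equal to $S_\star$ as $\rho$ varies, because the point stays in $F$. In the block of $u'\perp u$, its derivative at $\rho=1$ equals that of

$$R(u'v^\top)=\frac{S_\star}L\sum_\ell\rho^{2(L-\ell)},$$

which is positive. So for $\rho$ slightly below $1$, the top Hessian eigenvalue is $S_\star$ and is simple. As $W_{L:2}$ has full row rank, this minimum is regular.

**Genericity.** For degenerate data, (7) writes $\Sigma^{-1}$ as a symmetric matrix of corank at least two plus an element of $\operatorname{span}(I,M^\top M)$. Symmetric matrices of corank at least two form a set of codimension three. Such $\Sigma^{-1}$ therefore lie in a semialgebraic set of codimension at least one, which is null. ∎

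### B.4 Convergence to the Orbit

We use the center manifold theorem for maps [14, Theorem 2.1] in the following form. Suppose that a smooth map, not necessarily invertible, fixes $0$ and that its differential there has spectral radius one. Then, for each finite $r$, it has a locally invariant $C^r$ manifold through $0$, tangent to the generalized eigenspace of the eigenvalues of modulus one.

*Proof of Theorem 3.* **Step 1: the minima.** By regularity, the global minima near $\Theta_\star$ form a manifold $\mathcal M$ whose tangent space is $\ker\nabla^2f$. By Appendix B.3, $\Theta_\star\in F$.

Replacing $(W_\ell,W_{\ell+1})$ by $(e^{X}W_\ell,W_{\ell+1}e^{-X})$ preserves $\mathcal M$ and changes only the $\ell$-th component of $\zeta$. To first order the change is $(X+X^\top)q_\ell$, which can be any vector. So there are coordinates $z=(\phi,\zeta)$ on $\mathcal M$, centered at $\Theta_\star$, in which $F=\{\zeta=0\}$.

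By simplicity, $\lambda$ is smooth near $\Theta_\star$ and equals $S_\star$ on $F$. By (15), $\lambda-S_\star=O(\|\zeta\|^2)$ and $Q:=\partial_\zeta^2\lambda(0)\succ0$.

**Step 2: a smooth family of orbits.** The inequality $s_\gamma\le\Phi(t_\gamma,\cdot)$ at $\gamma=k/L$ reads

$$S(v')\le S_\star\left(1-\frac{\kappa(v)}{\kappa(v')}\,v'^\top Nv'\right).$$

Hence $\pm v$ are the only maximizers of $S$, and they are nondegenerate critical points. By the implicit function theorem and compactness, they continue analytically to the maximizers of $s_\gamma$ for $\gamma$ near $k/L$.

Put $\epsilon=\theta^2$. Along principal orbits, $S(v)=S_\star+O(\epsilon^2)$. Expanding (8) gives

$$\eta=\eta_\star\left(1+\tfrac23k(5k+1)\epsilon+O(\epsilon^2)\right),$$

so $\epsilon$ is a smooth local coordinate for $\eta$.

We also need to choose the matrices $C_\ell$ smoothly. Let $X$ satisfy $u^\top X=0$ and $Xv=0$. By regularity, $X=\sum_\ell W_{L:\ell+1}\xi_\ell W_{\ell-1:1}$ for some $\xi$. Multiply on the left by $\Pi_L$ and on the right by $\Pi'=I-vw^\top/m$, where $w=mv+b$. This leaves $X$ unchanged. Since $w^\top\Pi'=0$, it gives

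$$X=\sum_\ell C_{L:\ell+1}\tilde\xi_\ell C_{\ell-1:1},\qquad\tilde\xi_1=\Pi_1\xi_1\Pi',\quad\tilde\xi_\ell=\Pi_\ell\xi_\ell\Pi_{\ell-1}\ \ (\ell\geq2).$$

The matrices $\tilde\xi_\ell$ obey the linear constraints in (4). So $C\mapsto C_{L:1}$, restricted by those constraints, is a submersion onto the space of such $X$.

The constraints depend smoothly on $(\phi,\epsilon)$. The implicit function theorem gives smooth solutions $C_\ell(\phi,\epsilon)$ of (4) that agree at $\epsilon=0$ with those of the point $(\phi,0)\in F$. Theorem 2 now provides a smooth family of principal orbits with

$$\mathrm{GD}_{\eta}\,\Theta(\phi,\theta)=\Theta(\phi,-\theta)\quad\text{when }\epsilon=\theta^2.$$

Here $\Theta(\phi,0)$ parameterizes $F$, and $\partial_\theta\Theta(\phi,0)=m(q_\ell q_{\ell-1}^\top)_\ell$ is a top Hessian eigenvector.

**Step 3: coordinates.** Let $\mu(z)$ parameterize $\mathcal M$. Extend $\partial_\theta\Theta(\phi,0)$ to a smooth field $\nu(z)$ of top eigenvectors. Let $B(z)$ be a smooth orthonormal frame for the remaining normal directions. We use the coordinates

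$$(z,y,n)\mapsto\mu(z)+y\nu(z)+B(z)n+\big[\Theta(\phi,y)-\Theta(\phi,0)-y\,\partial_\theta\Theta(\phi,0)\big].$$

The bracket is $O(y^2)$, and the orbits of Step 2 are given by $\zeta=0$, $y=\pm\theta$, $n=0$. At $(z,0,0)$, the Jacobian of GD is $\operatorname{diag}(I,1-\eta\lambda(z),A)$, with $\|A\|$ uniformly less than one.

Adjoin $\epsilon$ as a constant variable, and let $n=\chi(z,y,\epsilon)$ be a $C^4$ center manifold. Put $\tilde n=n-\chi$. After one step, $\tilde n$ vanishes if it vanished before, and its derivative with respect to $\tilde n$ at the origin is $A$. So, near the origin, each step shrinks $\|\tilde n\|$ by a fixed factor less than one.

All nearby fixed points and 2-period orbits therefore have $\tilde n=0$. In particular, $\chi(z,0,\epsilon)=0$. Differentiating the invariance relation in $y$ at $y=0$ gives $A\,\partial_y\chi=(1-\eta\lambda)\partial_y\chi$. Since $1-\eta\lambda$ is close to $-1$, we get $\chi=O(y^2)$.

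On the center manifold, two GD steps thus take the form

$$z''=z+y^2Z(z,y,\epsilon),\qquad y''=y+yY(z,y,\epsilon),$$

with $Z,Y\in C^1$ and $Y(z,0,\epsilon)=(1-\eta\lambda(z))^2-1$. Hence $\partial_\zeta Y(0)=0$ and $c_1:=\partial_\epsilon Y(0)>0$.

To compute $Z(z,0,0)$, let $\psi$ be one of the coordinate functions $z_i$. On $\mathcal M$, its gradient is tangent to $\mathcal M$, so $\nabla^2f\,\nabla\psi=0$. Put $\rho=1-\eta_\star\lambda(z)=-1+O(\|\zeta\|^2)$. The three successive iterates are $\mu(z)+\rho^jy\nu+O(y^2)$ for $j=0,1,2$. Expanding $\psi$ and $\nabla f$ at $\mu(z)$ gives

$$\psi''-\psi=-\tfrac{\eta_\star}2(1+\rho^2)y^2\,\nabla^3f[\nabla\psi,\nu,\nu]+\tfrac12(\rho^4-1)y^2\,\nabla^2\psi[\nu,\nu]+O(y^3).$$

First-order perturbation of a simple eigenvalue gives $\nabla^3f[\nabla\psi,\nu,\nu]=\|\nu\|^2d\lambda(\nabla\psi)$. Since $\partial_\phi\lambda=O(\|\zeta\|^2)$, the $\zeta$-component of $Z$ satisfies $\partial_\zeta Z_\zeta(0)=-PQ$. Here $P\succ0$ is $\eta_\star\|\nu\|^2$ times the Gram matrix of the gradients of the $\zeta$-coordinates.

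**Step 4: a Lyapunov function.** Let $e=y^2-\epsilon$. Because the orbits of Step 2 are exact, $Z$ and $Y$ vanish on the whole set $\{\zeta=0,\ e=0\}$. The mean value theorem in the variables $(\zeta,e)$, at fixed $(\phi,y)$, gives

$$Z=O(\|\zeta\|+|e|),\qquad Z_\zeta=-PQ\zeta+o(\|\zeta\|)+O(|e|),\qquad Y=-c_1e+o(\|\zeta\|+|e|).$$

The constants in $o(\cdot)$ tend to zero as the neighborhood shrinks.

Measure $\zeta$ in the norm defined by $Q$, for which $PQ$ is self-adjoint and positive definite. Note that $e''-e=y^2Y(2+Y)$, and that leaving the center manifold adds errors $O(\|\tilde n\|)$. For some $c_2,C>0$ we obtain

$$\|\zeta''\|\le(1-c_2y^2)\|\zeta\|+Cy^2|e|+C\|\tilde n\|,$$

$$|e''|\le(1-c_2y^2)|e|+o(1)\,y^2\|\zeta\|+C\|\tilde n\|.$$

Let $V=\|\zeta\|+(2C/c_2)|e|+K'\|\tilde n\|$ with $K'$ large. On a small enough neighborhood, there are constants $c_3,C'>0$, independent of $\epsilon$, such that

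$$V''\le V-c_3(y^2V+\|\tilde n\|),\qquad\|z''-z\|+|e''-e|\le C'(y^2V+\|\tilde n\|).\tag{16}$$

So $V$ does not increase, and the total variation of $(z,e)$ is at most $C'V_0/c_3$, where $V_0$ is the initial value. For small $U$ and $\eta_1-\eta_\star$, the even iterates therefore never leave the neighborhood. Along them, $z$ and $y^2$ converge and $\tilde n\to0$.

If $\lim y^2>0$, then (16) forces $V\to0$, so $y^2\to\epsilon$. Eventually $V''\le(1-c_3\epsilon/2)V$. All coordinate increments are $O(V)$, so GD converges to an orbit of Step 2 at the claimed rate. If $\lim y^2=0$, then GD converges to a global minimum.

**Step 5: the second case is null.** Every global minimum has $\eta\lambda\ge\eta S_\star>2$. So the symmetric Jacobian of GD there has a nontrivial expanding subspace $H$, and its norm on $H^\perp$ is at most one.

In a small ball around the minimum, consider two points whose difference has its $H$-component at least as large as its $H^\perp$-component. Each step preserves this property and expands the $H$-component by a fixed factor. Hence the points whose trajectories stay in the ball lie on a Lipschitz graph over a subset of $H^\perp$, which is null. Countably many such balls cover the minima.

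The map $\mathrm{GD}_\eta$ is polynomial. Its Jacobian determinant at $\Theta=0$ is nonzero for all but finitely many $\eta$, and we exclude these by decreasing $\eta_1$. It is then a local diffeomorphism outside a null set, so preimages of null sets are null. Thus the initializations that converge to a minimum form a null set. ∎

### B.5 Range of Stability

*Proof of Theorem 4.* **Linearization.** Let $d_L=1$, and consider a 2-period orbit with all $C_\ell=0$. By (13), $a_\pm\neq0$. Put $t_\pm=\eta a_\pm^{2k}$. We drop the subscript $\pm$ when it is clear.

Decompose a perturbation $\xi$ orthogonally into the blocks $\Pi_\ell\xi_\ell\Pi_{\ell-1}$ and the components

$$\dot w=\xi_1^\top q_1,\qquad\dot a_\ell=q_\ell^\top\xi_\ell q_{\ell-1}\ \ (\ell\ge2),\qquad g_\ell=\Pi_\ell\xi_\ell q_{\ell-1},\quad\tilde g_\ell=\Pi_\ell\xi_{\ell+1}^\top q_{\ell+1}\ \ (\ell\le k).$$

Set $\dot a_1=v^\top\dot w$. Expanding (1) to second order and using (13) gives

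$$\eta\nabla^2f[\xi,\xi]=t\,\Big\|\Sigma^{1/2}\Big(\dot w+\frac wa\sum_{\ell\ge2}\dot a_\ell\Big)\Big\|^2\pm\frac{2\delta}a\Big(\sum_{j>\ell}\dot a_j\dot a_\ell+\sum_\ell\tilde g_\ell^\top g_\ell\Big).$$

The two-step Jacobian therefore splits into three parts.

- It is the identity on the blocks $\Pi_\ell\xi_\ell\Pi_{\ell-1}$. It is also the identity on the directions $g_\ell=\tilde g_\ell$, since $(1-\delta/a_+)(1+\delta/a_-)=1$. Together these form the tangent space of the family of orbits obtained by varying $q_1,\dots,q_k$ and $C_1,\dots,C_k$. The product condition in (4) is automatic here, because $C_L=0$.
- On the directions $g_\ell=-\tilde g_\ell$, and on the vectors $(\dot a_2,\dots,\dot a_L)$ with zero sum, it is multiplication by $\varrho=(1+\delta/a_+)(1-\delta/a_-)$. For a minimal orbit, $\varrho=5-4\cosh2\theta$.
- The remaining *core* consists of $\dot w$ and a common value $\dot a=\dot a_2=\dots=\dot a_L$.

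The core is the linearization of

$$w'=w-\Gamma,\qquad a'=a-w^\top\Gamma/a,\qquad\Gamma=\eta a^k\Sigma(a^kw-\beta).$$

On the orbit, $\Gamma=\pm\delta v$. With $\alpha=k\dot a/a$, we get

$$\dot\Gamma=t\Sigma(\dot w+\alpha w)\pm\delta\alpha v,\qquad\dot w'=\dot w-\dot\Gamma,\qquad\dot a'=\Big(1\pm\frac\delta a\Big)\dot a-\frac{\pm\delta v^\top\dot w+w^\top\dot\Gamma}a.\tag{17}$$

Multipliers are unchanged by the rescalings $(\Sigma,\eta)\mapsto(c\Sigma,\eta/c)$ and $(\Theta,M,\eta)\mapsto(c\Theta,c^LM,c^{-2k}\eta)$. For a minimal orbit we may thus normalize $\kappa=m=1$, so that

$$a_\pm=e^{\pm\theta},\qquad\eta=\frac{2\sinh\theta\cosh k\theta}{\sinh L\theta},\qquad w_\pm=\omega\Sigma^{-1}v-(\omega-a_\pm)v.\tag{18}$$

**Part (i).** As $L\to\infty$, both $s_{k/L}$ and $s_{\gamma(\theta)}$ tend uniformly to $s_1$. So $S(v)/S_\star\to1$ on principal orbits, and $E(\theta)\to\tau$. The increasing functions $\vartheta\mapsto E(\vartheta/k)$ converge to the strictly increasing function $E_\infty$. Hence $k\theta\to\vartheta:=E_\infty^{-1}(\tau)$, and $\varrho\in(0,1)$ for large $L$.

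It suffices to argue along subsequences on which $v$ and the normalized $\Sigma$ converge. By (18),

$$k\delta\to2\vartheta,\qquad kt_\pm\to T_\pm:=2\vartheta e^{\pm2\vartheta}\coth\vartheta,\qquad w_\pm\to\bar w:=\Sigma^{-1}v,$$

where $v^\top\bar w=1$. Put $x=\alpha+v^\top\dot w$. Then (17) gives

$$x'\to(1-T_\pm\mp2\vartheta)x,\qquad k\dot\Gamma\to T_\pm(\Sigma-vv^\top)\dot w\mp2\vartheta vv^\top\dot w+(T_\pm\pm2\vartheta)xv.\tag{19}$$

Expanding shows that $(1-T_+-2\vartheta)(1-T_-+2\vartheta)=\Lambda(\vartheta)$. So the two-step core matrix, in the variables $(x,\dot w)$, tends to $\operatorname{diag}(\Lambda(\vartheta),I)$. If $\tau>\tau_\infty$, then $\Lambda(\vartheta)<-1$, and the orbit is unstable for large $L$.

Now let $\tau<\tau_\infty$, so that $|\Lambda(\vartheta)|<1$. Suppose that, for infinitely many $L$, the core has a multiplier $\mu$ with $|\mu|\ge1$. Then $\mu\to1$. Along a subsequence, normalized complex eigenvectors converge to a vector with $x=0$ and $\dot w\ne0$. By (19),

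$$k(\mu-1)\dot w\to-(T_++T_-)(\Sigma-vv^\top)\dot w.$$

Since $v^\top\Sigma^{-1}v=1$, the matrix $\Sigma-vv^\top$ is positive semidefinite, with kernel spanned by $\bar w$. The limit of $\dot w$ is one of its eigenvectors, and a positive eigenvalue would give $|\mu|<1$. After rescaling, we therefore have $\dot w\to\bar w$ at both points of the orbit.

To handle this last direction, consider the imbalance $\mathcal I=\|w\|^2-a^2$. It obeys $\mathcal I'=\mathcal I+\|\Gamma\|^2-(w^\top\Gamma)^2/a^2$. Linearizing on the orbit gives

$$\dot{\mathcal I}'-\dot{\mathcal I}=\mp\frac{2\delta}a\,b^\top\dot\Gamma-\frac{2\delta^2}a\,(v^\top\dot w-\dot a).$$

By (19), $k\dot\Gamma\to\mp2\vartheta v$. Since $b$ is bounded and orthogonal to $v$, we have $b^\top\dot\Gamma=o(\delta)$. Also $\dot a\to0$, $v^\top\dot w\to1$ and $\dot{\mathcal I}\to2\|\bar w\|^2$. Summing over the two steps yields

$$\mu=1-\frac{2\delta^2}{\|\bar w\|^2}(1+o(1)),$$

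which contradicts $|\mu|\ge1$.

Thus, for large $L$, all multipliers transverse to the family of orbits lie inside the unit disc. In coordinates adapted to this family and a suitable norm, two steps contract the transverse coordinate by a fixed factor. They move the tangential coordinate by at most a constant times the transverse one. Geometric convergence follows.

**Part (ii): orbits that change sign.** With width one, all $C_\ell$ vanish. An orbit that is not minimal has $a_+>0>a_-$. If $L\ge3$, the multiplier $\varrho$ occurs and exceeds one.

If $L=2$, subtracting the equations in (14) gives $a_-=-a_+$ and $b=0$, so $\Theta^-=-\Theta^+$. Since $f$ is even, the two Hessians coincide. At $\Theta=\Theta^+$ we have $\eta\nabla f=2\Theta$, and therefore

$$\eta\nabla^2f[\Theta,\Theta]=\eta\langle\nabla f,\Theta\rangle+4\eta\|W_{2:1}\Sigma^{1/2}\|_F^2>2\|\Theta\|^2.$$

So $(I-\eta\nabla^2f)^2$ has an eigenvalue above one. These orbits are thus unstable for all data.

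**Part (ii): minimal orbits.** Take $\Sigma=\operatorname{diag}(1,\varepsilon)$ and $M=(0,1)$. A minimal orbit satisfies

$$E(\theta)=\tau S(v)/S_\star.\tag{20}$$

Hence $\theta\le E^{-1}(\tau)$ and $S(v)\ge S_\star/\tau$. For small $\varepsilon$ this rules out $v=\pm e_2$, because $S(e_2)/S_\star=O(\varepsilon^{1/L})$. So $v$ is given by (11), and the orbit is principal. By (11), the ratio $S(v)/S_\star$ does not involve $\varepsilon$. Therefore $\theta>0$ is independent of $\varepsilon$.

Normalize as in (18) and let $\varepsilon\to0$. Then $v$ tends to a vector $\bar v=\pm e_1$, and $\Sigma\to\bar v\bar v^\top/(1-\gamma)$. Put $r=e^{4k\theta}$. From (8) and (18),

$$\frac{t_\pm}{1-\gamma}=1+r^{\pm1},\qquad\gamma\omega=\frac{\cosh(2k+1)\theta}{\cosh2k\theta},\qquad a_\pm-\gamma\omega=\pm\frac\delta{1+r^{\pm1}}.$$

Also by (18),

$$\Sigma w_\pm\to\frac{a_\pm-\gamma\omega}{1-\gamma}\,\bar v,\qquad w_\pm^\top\Sigma w_\pm\to\gamma\omega^2+\frac{(a_\pm-\gamma\omega)^2}{1-\gamma}.$$

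In the limit of (17), the component of $\dot w$ orthogonal to $\bar v$ decouples. On $(\bar v^\top\dot w,\sqrt k\,\dot a)$, the two steps act by $-B_\pm$, where

$$B_\pm=\begin{pmatrix}r^{\pm1}&c_\pm\\c_\pm&h_\pm\end{pmatrix},\qquad c_\pm=\pm\frac{2\sqrt k\,\delta}{a_\pm},$$

$$a_\pm^2h_\pm=-a_\pm^2+kt_\pm\gamma\omega^2+\frac{k\delta^2}{1+r^{\pm1}}\pm(k-1)\delta a_\pm.$$

Expanding the determinant and using $a_+a_-=1$ gives

$$\det(I-B_-B_+)=c_+^2c_-^2-2c_+c_--rh_+c_-^2-r^{-1}h_-c_+^2=4k\delta^2X,$$

where

$$X=3k\delta^2+2+2\cosh(4k+2)\theta-2k\eta\gamma\omega^2\cosh6k\theta-2(k-1)\delta\sinh(4k+1)\theta.$$

We have $k\eta\omega=2k\sinh\theta\coth k\theta\ge2$, $\gamma\omega\ge1$ and $4k+2\le6k$. Consequently,

$$X\le3k\delta^2+2-2\cosh6k\theta=12k\sinh^2\theta-4\sinh^23k\theta\le(12k-36k^2)\sinh^2\theta<0.$$

So $B_-B_+$ has a real eigenvalue above one, and all minimal orbits are unstable for small $\varepsilon$.

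Fix such an $\varepsilon$. Suppose that some sequence of data converging to these data had minimal orbits that are not linearly unstable. By (20), their parameters $(\theta,v)$ have a limit point with $S(v)\ge S_\star/\tau$ that satisfies (6) and (20). As above, this $v$ maximizes $s_{\gamma(\theta)}$. Moreover $\theta>0$, since $\theta=0$ would give $\tau=1$. The limit orbit is unstable, and the core matrix (17) depends continuously on the parameters, which is a contradiction. Hence instability holds on a neighborhood of these data. ∎
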